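# A PIGEONHOLE PROOF OF GRAVER'S TEST SET THEOREM

Claude

*Autonomous unpublished manuscript*

Consider a system of linear equations and inequalities with integer data, whose coefficient vectors span $\mathbf Q^n$. Graver proved that one finite set of integral vectors, now called the Graver basis, contains an integral test set for every feasible integral point. Its members of minimal support do the same for the rational problem. We give a self-contained proof of both statements.

The difficult point is finiteness. We obtain it from a single application of the pigeonhole principle, in the form used by Dirichlet for simultaneous approximation. This step needs no induction, no infinite sequence and no polyhedral theory. It also bounds the components of the basis vectors in absolute value by $L^{n-1}$, where $L$ is the largest $\ell_1$-norm of a coefficient vector.

## 0. Introduction

Our aim is to prove the main theorem of Graver's paper [7] with as little apparatus as possible. We keep his setting: arbitrary equations and inequalities with integer data, whose coefficient vectors span $\mathbf Q^n$. The theorem concerns the set $M$ of *minimal* directions and the set $I$ of *indecomposable* directions, and it has three parts.

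(A) $M\subseteq I$, and $I$ is finite [7, 4.4].

(B) Every rational direction is a sum without cancellation of positive multiples of vectors in $M$. Every integral direction is such a sum of vectors in $I$ [7, 3.12 and 4.5].

(C) $M$ contains a test set for each feasible point, and $I$ contains an integral test set for each feasible integral point [7, 3.13 and 4.6].

Why should a long integral direction $w$ break into two shorter ones? If fractions were allowed we could take $\theta w$ and $(1-\theta)w$, for any $0<\theta<1$. When $w$ is long, the pigeonhole principle supplies a $\theta$ for which $\theta w$ is very close to an integral vector. The constraints take integer values at integral vectors, so a small enough error can neither violate an equation nor reverse a sign. The nearby integral vector therefore serves in place of $\theta w$. This is the whole of the finiteness proof, which is given in Proposition 4.2.

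Section 2 shows that (C) follows from (A) and (B), and it includes Graver's convergence statements. Sections 3 and 4 treat $M$ and $I$. No outside result is used. Section 5 compares the argument with the known proofs, including the short one through Dickson's lemma. It also records what we have borrowed, above all from Frank and Tardos [5].

One small example will accompany the discussion: pay the amount 3 with as few coins as possible, using coins worth 1, 2 and 3. That is, maximize $-x_1-x_2-x_3$ subject to $x_1+2x_2+3x_3=3$ and $x\geqslant 0$. The feasible integral points are $(3,0,0)$, $(1,1,0)$ and $(0,0,1)$.

## 1. Notation and definitions

Most of the notation is taken from [7]. We fix $n\geqslant 1$ and write $bv$ for the inner product.

$R,\ S$: finite disjoint subsets of $\mathbf Z^n$, with an integer $\beta(b)$ attached to each member $b$.

$D$: the set of $x\in\mathbf Q^n$ with $bx=\beta(b)$ for $b\in R$ and $bx\geqslant\beta(b)$ for $b\in S$.

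$V$: the space of directions, that is, of $v\in\mathbf Q^n$ with $bv=0$ for $b\in R$.

$D_{\mathbf Z},\ V_{\mathbf Z}$: the integral members of $D$ and of $V$.

$g$: a vector in $\mathbf Q^n$. The problem is to maximize $gx$.

$\operatorname{supp}v$: the set of $b\in S$ with $bv\neq0$.

$\sigma(v)$: the sum of $|bv|$ over $b\in S$.

$L$: the largest $\ell_1$-norm of a vector in $R\cup S$.

As in [7], a statement with $(\mathbf Z)$ or "(integral)" in it stands for two statements, one rational and one integral. We also make Graver's standing assumption:

$$R\cup S\text{ spans }\mathbf Q^n. \tag{$*$}$$

Equivalently, $0$ is the only vector of $V$ with empty support.

**1.1. Definition.** For $v,w\in\mathbf Q^n$, write $v\sqsubseteq w$ if, for every $b\in R\cup S$, the number $bv$ lies in the closed interval with ends $0$ and $bw$.

On $V_{\mathbf Z}$ this is Graver's relation "$w$ majorizes $v$". The following facts are read off from the definition, one $b$ at a time.

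**1.2. Proposition.** *Let $v\sqsubseteq w$. Then:*

(1) *$u\sqsubseteq v$ implies $u\sqsubseteq w$;*

(2) *$w-v\sqsubseteq w$, and $\sigma(v)+\sigma(w-v)=\sigma(w)$;*

(3) *$\operatorname{supp}v\subseteq\operatorname{supp}w$, and $w\in V$ implies $v\in V$.*

**1.3. Definition.** A sum $w=w_1+\dots+w_k$ is *conformal* if $w_i\sqsubseteq w$ for all $i$. The empty sum is a conformal sum for $0$.

By 1.2(1), a conformal sum remains conformal when a term is replaced by a conformal sum for that term. It also remains conformal when terms are merged, since for each $b$ the nonzero numbers $bw_i$ have one sign and add up to $bw$.

## 2. Test sets and convergence

For $x\in D_{(\mathbf Z)}$ and $t\in V_{(\mathbf Z)}$, let $\alpha_{(\mathbf Z)}(t\mid x)$ be the largest rational $\alpha$ with $x+\alpha t\in D_{(\mathbf Z)}$, or $\infty$ if there are arbitrarily large such $\alpha$.

**2.1. Definition.** A finite set $T\subseteq V_{(\mathbf Z)}$ is an *(integral) test set* for $x\in D_{(\mathbf Z)}$ if:

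(1) $\alpha_{(\mathbf Z)}(t\mid x)>0$ for each $t\in T$;

(2) for each $y\in D_{(\mathbf Z)}$, the vector $y-x$ is a nonnegative (integral) combination of members of $T$.

**2.2. Proposition.** *Let $T\subseteq V_{(\mathbf Z)}$ be finite, and suppose that every vector of $V_{(\mathbf Z)}$ is a conformal sum of positive (integral) multiples of members of $T$. Then $\{t\in T:\alpha_{(\mathbf Z)}(t\mid x)>0\}$ is an (integral) test set for each $x\in D_{(\mathbf Z)}$.*

**Proof.** Let $y\in D_{(\mathbf Z)}$, and let $y-x=\sum\alpha_it_i$ be such a sum. For each $b\in R\cup S$, the number $b(x+\alpha_it_i)$ lies between $bx$ and $by$. Hence $x+\alpha_it_i\in D_{(\mathbf Z)}$, and $\alpha_{(\mathbf Z)}(t_i\mid x)\geqslant\alpha_i>0$. ∎

For completeness we include the convergence results [7, 2.5, 2.7, 2.8]. The argument is Graver's.

**2.3. Definition.** An *(integral) method* is a nonempty set $E\subseteq D_{(\mathbf Z)}$ together with an (integral) test set $T_x$ for each $x\in E$. We require that $x+\alpha_{(\mathbf Z)}(t\mid x)\,t\in E$ whenever $t\in T_x$ and the step length is finite. A *run* starts in $E$ and repeatedly takes such a step, along any $t\in T_x$ with $gt>0$. It stops if there is no such $t$, or if the chosen $t$ has infinite step length.

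**2.4. Proposition.** *A run which stops has either reached an (integral) optimal point or shown that $g$ is unbounded above on $D_{(\mathbf Z)}$. Every run stops if $E$ is finite. Every run also stops if the method is integral and $g$ is bounded above on $D_{\mathbf Z}$.*

**Proof.** If $gt\leqslant0$ for all $t\in T_x$, then 2.1(2) gives $gy\leqslant gx$ for all $y\in D_{(\mathbf Z)}$. An infinite step length with $gt>0$ makes $g$ unbounded. Each step increases $gx$, so no point is visited twice, and this settles the case of finite $E$. In the integral case each step gains at least $1/d$, where $d$ is a common denominator of the components of $g$. ∎

## 3. The rational test set

**3.1. Definition.** A nonzero $w\in V$ has *minimal support* if no nonzero vector of $V$ has its support properly contained in $\operatorname{supp}w$. It is *minimal* if, in addition, its components are integers with greatest common divisor 1. The set of minimal vectors is $M$.

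Everything we need about $M$ comes from rescaling a list of ratios so that it runs from 0 to 1.

**3.2. Lemma.** *Let $u,w\in V$, with $w\neq0$ and $\operatorname{supp}u\subseteq\operatorname{supp}w$. Then either $u$ is a multiple of $w$, or $w$ is a conformal sum of two nonzero vectors of $V$ whose supports are properly contained in $\operatorname{supp}w$. In particular, if $w$ has minimal support, then $u$ is a multiple of $w$.*

**Proof.** Let $\lambda$ and $\mu$ be the least and the greatest of the ratios $bu/bw$, for $b\in\operatorname{supp}w$. If $\lambda=\mu$, then $u-\lambda w$ has empty support, so $u=\lambda w$ by $(*)$. Otherwise put

$$v=\frac{u-\lambda w}{\mu-\lambda}.$$

Then $v\in V$ and $\operatorname{supp}v\subseteq\operatorname{supp}w$. The ratios $bv/bw$ lie in $[0,1]$, so $w=v+(w-v)$ is conformal. Both 0 and 1 occur among these ratios, so both terms are nonzero and have smaller support than $w$. ∎

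**3.3. Theorem.** *Assume $(*)$. Every $w\in V$ is a conformal sum $\sum\alpha_iv_i$, with distinct $v_i\in M$ and positive rational $\alpha_i$. In particular, $\operatorname{supp}v_i\subseteq\operatorname{supp}w$, and $(bv_i)(bw)\geqslant0$ for all $b\in S$.*

**Proof.** Use induction on $|\operatorname{supp}w|$, taking the empty sum for $w=0$. If $w$ has minimal support, it is a positive multiple of a member of $M$. If not, some nonzero $u\in V$ has its support properly contained in $\operatorname{supp}w$, and such a $u$ is not a multiple of $w$. Split $w$ by Lemma 3.2, apply the induction hypothesis to both parts, and merge multiples of the same minimal vector. ∎

**3.4. Corollary.** *Assume $(*)$. For each $x\in D$, the set $\{v\in M:\alpha(v\mid x)>0\}$ is a test set for $x$.*

**Proof.** By Lemma 3.2, a minimal vector is determined up to sign by its support, so $M$ is finite. Now apply Theorem 3.3 and Proposition 2.2. ∎

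In the example, $M$ consists of $\pm(2,-1,0)$, $\pm(3,0,-1)$ and $\pm(0,3,-2)$. The direction from $x=(1,1,0)$ to the optimum is $w=(-1,-1,1)$. With $u=(2,-1,0)$ the ratios are $-2,1,0$, and Lemma 3.2 gives

$$w=\tfrac13(0,-3,2)+\tfrac13(-3,0,1).$$

However, the only minimal direction leading from $x$ to another feasible integral point is $(2,-1,0)$, and it increases the number of coins. The integral problem needs a larger set.

## 4. The integral test set

**4.1. Definition.** A nonzero $w\in V_{\mathbf Z}$ is *indecomposable* if $0$ and $w$ are the only $v\in V_{\mathbf Z}$ with $v\sqsubseteq w$. The set of indecomposable vectors is $I$.

We come to the central step, which uses nothing from Sections 2 and 3. Integer parts and fractional parts of vectors are taken componentwise.

**4.2. Proposition.** *Every $w\in I$ satisfies $\|w\|_\infty\leqslant L^{n-1}$. Hence $I$ is finite.*

**Proof.** Let $w\in V_{\mathbf Z}$ have a component with $N=|w_j|>L^{n-1}$. Cut $[0,1)^n$ into half-open cubes of side $1/L$. The fractional parts of the $N$ vectors $kw/N$, for $k=0,\dots,N-1$, have $j^{\text{th}}$ component 0, so they occupy at most $L^{n-1}$ cubes. Two of them, with indices $k<l$, therefore lie in the same cube. Put

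$$v=\lfloor lw/N\rfloor-\lfloor kw/N\rfloor\in\mathbf Z^n,\qquad \theta=(l-k)/N\in(0,1).$$

The vector $v-\theta w$ is the difference of these two fractional parts. Thus $\|v-\theta w\|_\infty<1/L$, and so

$$|bv-\theta\,bw|<1\qquad\text{for all }b\in R\cup S.$$

Now $\theta\,bw$ lies in the closed interval whose ends are the integers $0$ and $bw$. An integer outside that interval is at distance at least 1 from it, so the integer $bv$ lies inside. Hence $v\sqsubseteq w$, and in particular $v\in V_{\mathbf Z}$. Finally $v_j=\theta w_j$, so $v$ is neither $0$ nor $w$. Therefore $w\notin I$. ∎

**4.3. Proposition.** *Assume $(*)$. Then $M\subseteq I$.*

**Proof.** Let $w\in M$, $v\in V_{\mathbf Z}$ and $v\sqsubseteq w$. Lemma 3.2 gives $v=\lambda w$, and $v\sqsubseteq w$ gives $0\leqslant\lambda\leqslant1$. Since the components of $w$ have greatest common divisor 1, the number $\lambda$ is an integer. ∎

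**4.4. Theorem.** *Assume $(*)$. Every $w\in V_{\mathbf Z}$ is a conformal sum $\sum\alpha_iv_i$, with distinct $v_i\in I$ and positive integers $\alpha_i$. In particular, $v_i\sqsubseteq w$ for all $i$.*

**Proof.** Use induction on the nonnegative integer $\sigma(w)$. There is nothing to prove if $w=0$ or $w\in I$. Otherwise choose $v\in V_{\mathbf Z}$ with $v\sqsubseteq w$ and $v\neq0,w$. By 1.2(2) and $(*)$, the sum $w=v+(w-v)$ is conformal, and both terms have smaller $\sigma$. Decompose each of them and merge multiples of the same vector of $I$. ∎

**4.5. Corollary.** *Assume $(*)$. For each $x\in D_{\mathbf Z}$, the set $\{v\in I:\alpha_{\mathbf Z}(v\mid x)>0\}$ is an integral test set for $x$.*

**Proof.** Combine Propositions 2.2 and 4.2 with Theorem 4.4. ∎

This completes the proof of (A), (B) and (C). With $E=D_{\mathbf Z}\neq\emptyset$, these test sets form an integral method. By Proposition 2.4, every run of it reaches an optimum when $g$ is bounded above on $D_{\mathbf Z}$.

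In the example $L=6$, so Proposition 4.2 splits every integral direction with a component larger than 36. Take $w=(41,17,-25)$ and $N=41$. For $k=1$ and $l=6$ the fractional parts are $(0,\frac{17}{41},\frac{16}{41})$ and $(0,\frac{20}{41},\frac{14}{41})$. Both lie in $[0,\frac16)\times[\frac13,\frac12)^2$, and we obtain

$$v=(6,2,-4)-(1,0,-1)=(5,2,-3).$$

This vector satisfies $v_1+2v_2+3v_3=0$, although the equation entered its construction only through the number $L$.

## 5. Comparisons and comments

The contribution of this paper is the proof of Proposition 4.2. We know four earlier routes to finiteness. Each passes through an intermediate result or construction which is not needed here.

*Through generators of cones.* Graver [7] first proves the rational decomposition theorem, and then observes that the coefficients of an indecomposable vector are at most 1. This is also the usual proof of Gordan's lemma. Here finiteness is independent of the rational theory.

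*Through Dickson's lemma.* The usual modern proof (see Onn [11]) rests on the fact that $\mathbf N^m$ has no infinite antichain [3]. It is the simplest earlier proof that we know. The lemma contains the whole difficulty, and it is proved by induction on $m$ or by extracting infinite monotone subsequences, one coordinate after another. Proposition 4.2 replaces that iteration by one coincidence among finitely many explicit points. Both arguments are short on the page, and the simplification we claim is one of structure rather than of line count. Our argument also exhibits the splitting and bounds $I$, which the antichain argument does not.

*Through a lattice path.* Pottier [12] treats nonnegative solutions of $Ax=0$. He builds a path of unit steps from $0$ to $w$ which stays near the segment, bounds its image under $A$, and finds a repeated image. This is the closest earlier finiteness proof, since it too combines the segment with the pigeonhole principle. We need no path, no count of images and no reduction to standard form. Our $v$ depends only on $w$ and $L$, and one inequality handles equations and sign conditions together.

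*Through the Steinitz lemma.* Alon and Berman [2], and Eisenbrand, Hunkenschröder and Klein [4], obtain a suitable ordering of the steps from a rearrangement theorem. The extra work yields a bound independent of the number of variables, which ours is not.

The ingredients of Proposition 4.2 are old. The subdivision into cubes is Dirichlet's proof of his simultaneous approximation theorem. Frank and Tardos [5] approximate $w/\|w\|_\infty$ closely enough to control the signs of all integral forms of small $\ell_1$-norm, for the purpose of shortening objective functions. Aliev, Celaya and Henk [1, Section 4] use the fact that integral points at $\ell_\infty$-distance less than 1 from a segment inherit its sign conditions. They find such points through the theorems of Minkowski and Vaaler, and deduce a proximity bound. We have not seen Dirichlet's argument used to prove Graver's theorem.

Theorem 3.3 goes back to Rockafellar [13]. The proofs by Graver [7] and by Müller and Regensburger [10] eliminate twice in succession, after a choice of sign. Lemma 3.2 produces both parts from one formula. Its geometric content, that $w$ lies between two boundary points of a cone, is familiar and is used for instance by Kaibel [8]. The induction in Theorem 4.4 is Graver's, and Propositions 2.2 and 4.3 are condensed forms of his arguments.

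Finally, the bound $L^{n-1}$ is a by-product, and much better bounds are known when there are few equations; see [4] and Kuhlmann and Xu [9]. In terms of $L$ and $n$ alone, however, the exponent cannot be lowered. For $L,n\geqslant2$, take the standard example $x_{i+1}=(L-1)x_i$, $1\leqslant i<n$, with $S$ the set of unit vectors (compare [6]). Then $V_{\mathbf Z}$ is generated by the indecomposable vector $(1,L-1,\dots,(L-1)^{n-1})$.
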